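# An elementary proof of posterior ratio consistency for Normal-DAG-Wishart structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peluso and Mira (2026) show that a Normal-DAG-Wishart prior recovers the Directed Acyclic Graphs (DAGs) of a control and a treatment group up to Markov equivalence, and that equivalent graphs have equal marginal likelihoods. We derive both conclusions from one least-squares identity. Evaluated near the true covariance matrix, the identity gives consistency. Evaluated along a line of matrices, it gives two equal polynomials, whose roots yield the equality of marginal likelihoods. No Laplace approximation, likelihood ratio limit theorem, concentration inequality or sequence of edge reversals is needed. The covariates and the relative sizes of the groups are arbitrary. We also make explicit the identifiability condition on the true graphs, and show that it is necessary.

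**MSC2020 subject classifications:** Primary 62F15; secondary 62H22.

**Keywords and phrases:** Directed acyclic graphs, Markov equivalence, posterior ratio consistency, score equivalence.

## 1. Introduction

A treatment can change the dependencies among several responses, as when a drug alters a protein network. To detect the change, one learns a graph for the treated units and another for the controls, adjusting both for covariates. Peluso and Mira [15] propose a Bayesian model for this task. Their main structure learning result, Proposition 4 of [15], concerns a fixed number of nodes with unknown ordering. It states that the posterior odds of any pair of graphs against the true pair vanish outside the true Markov equivalence classes, and equal the prior odds inside them. This is the theorem we prove. Their limit laws for propensity scores and treatment effects are separate results and play no role here.

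Cao et al. [2] establish posterior ratio consistency for the DAG-Wishart prior of Ben-David et al. [1], with known ordering and growing dimension, through concentration inequalities and five lemmas that compare candidate and true parent sets. Peluso and Consonni [14] address Markov equivalence, Castelletti and Peluso [3] interventional data, and Zhou and Chang [22] an empirical Bayes model with unknown ordering. In fixed dimension, the shortest route we know is that of Chickering [6]. It rests on Haughton's [11] extension of the Schwarz [17] approximation to curved exponential families, and on the fact that DAG models are such families [9]. Closest in outline to our argument is that of Chaudhuri et al. [4] for equal error variances. They start from a closed-form marginal likelihood, and control overfitted graphs by the likelihood ratio theory of Vuong [21].

Equality of marginal likelihoods is usually proved by a second, combinatorial argument. Geiger and Heckerman [8] write the marginal likelihood as a product of family-to-parent ratios, a form extended to covariates by Consonni et al. [7]. They then apply the theorem of Chickering [5] that equivalent DAGs are joined by covered edge reversals; see Grzegorczyk [10] for a recent use of this method. The invariance of such products can also be expressed through the standard imset of Studený [18] or the characteristic imset of Hemmecke et al. [12].

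We replace both the asymptotic theory and the combinatorics by the classical formula for the maximized likelihood of a Gaussian DAG. Overfitting is controlled by comparing the best fit with the fit of the true parameter, a familiar device used for DAGs by van de Geer and Bühlmann [19]. Score equivalence follows by reading the same formula as a polynomial identity, a step we have not seen elsewhere. We use no result of [15], and only two textbook facts on DAGs, stated below. The supplement containing the original proof was not available to us, so our comparison is with the arguments just described.

Section 2 gives the model and Section 3 the results. Section 4 illustrates the argument and its assumptions, and Section 5 concludes. Complete proofs are in the Supplementary Material appended to this paper.

## 2. Model development

### 2.1. Two Gaussian DAG models with covariates

Let $\mathcal D$ be a DAG on $\{1,\dots,q\}$ with $e(\mathcal D)$ edges. Node $j$ has parent set $\mathrm{pa}_j$, of size $\nu_j$, and family $\mathrm{fa}_j=\mathrm{pa}_j\cup\{j\}$. For a positive definite matrix $S$, write $S_A$ for a principal submatrix, with determinant $|S_\emptyset|=1$, and $S_{jj|A}=|S_{A\cup\{j\}}|/|S_A|$ for the Schur complement.

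The model $\mathcal M(\mathcal D)$ consists of the precision matrices $\Omega=LD^{-1}L^\top$, where $D$ is diagonal and positive, $L_{jj}=1$, and $L_{ij}=0$ for $i\notin\mathrm{fa}_j$. Acyclicity gives $|L|=1$. Two DAGs are Markov equivalent if they have the same d-separations, and $[\mathcal D]$ denotes the class of $\mathcal D$. The two textbook facts are the following.

- **(F1)** $\Omega\in\mathcal M(\mathcal D)$ if and only if every d-separation of $\mathcal D$ is a conditional independence of $N_q(0,\Omega^{-1})$ [13, Theorem 3.27]. Hence equivalent DAGs have the same model.
- **(F2)** DAGs with the same skeleton and the same v-structures are equivalent [20].

Group $k\in\{0,1\}$ has $n_k$ units, an $n_k\times p$ covariate matrix $X_k$, and responses
$$Y_k=X_kB_k+E_k .$$
Given the covariates and the group labels, all rows of $E_0$ and $E_1$ are independent, and those of $E_k$ are $N_q(0,\Omega_k^{-1})$. We condition on covariates and labels. The propensity score model does not involve the graphs and cancels from their posterior odds.

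The dimensions $p,q$ and the true values $B_k^0$, $\mathcal D_k^0$ and $\Omega_k^0\in\mathcal M(\mathcal D_k^0)$ are fixed. Since a precision matrix belongs to many models, the phrase "true DAG" needs a definition. The usual one, left implicit in [15], is faithfulness: the conditional independences of the errors are exactly the d-separations of $\mathcal D_k^0$. We need only the weaker sparsest Markov representation condition of Raskutti and Uhler [16]:
$$\Omega_k^0\in\mathcal M(\mathcal D)\ \text{ and }\ \mathcal D\notin[\mathcal D_k^0]\quad\Longrightarrow\quad e(\mathcal D)>e(\mathcal D_k^0),\qquad k=0,1. \tag{1}$$
Section S.5 recalls why faithfulness implies (1), which is our only use of (F2). Proposition 4(iii) shows that (1) cannot be weakened.

### 2.2. Prior structure

Given the graphs, the parameters of the two groups are independent. Omitting the index $k$, the Normal-DAG-Wishart density of $(B,D,L)$ is proportional to
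$$\exp\Big\{-\tfrac12\operatorname{tr}\big[LD^{-1}L^\top\big(U+(B-\underline B)^\top C(B-\underline B)\big)\big]\Big\}\prod_{j=1}^qD_{jj}^{-(a_j(\mathcal D)+p)/2}, \tag{2}$$
with $C$ and $U$ positive definite. The hyperparameters are fixed, except that $U$ may depend on the group size if its eigenvalues stay in a compact subset of $(0,\infty)$.

For consistency we require only that (2) be integrable, that is,
$$b_j:=\tfrac12\big(a_j(\mathcal D)-\nu_j\big)-1>0 .$$
This follows from the condition $a_j(\mathcal D)-2\nu_j>2$ of [15]. The statement on equivalent graphs uses the compatible shapes
$$a_j(\mathcal D)=a+2\nu_j,\qquad a>2, \tag{3}$$
which are the standing choice in [15, Section 2.2].

The *independent* graph prior, adopted in [15], is
$$p(\mathcal D_0,\mathcal D_1)\propto\prod_{k=0,1}\eta_k^{e(\mathcal D_k)}(1-\eta_k)^{q(q-1)/2-e(\mathcal D_k)} .$$
We also cover the *nested* prior described there. In it, $\mathcal D_0$ has the same law as above, and $\mathcal D_1$ retains each edge of $\mathcal D_0$ independently with probability $\eta_1$. The true pair must then be nested for the odds to be defined.

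We assume that $\eta_k=\eta_k(n_k)\in(0,1)$ satisfies
$$\limsup\eta_k<1,\qquad \log\eta_k=o(n_k). \tag{4}$$
This includes constant $\eta_k$, as well as the choice $\eta_k=c_kn_k^{-1/(2+\gamma_k)}$, with $c_k,\gamma_k>0$, made in [15]. Under either prior the powers of $1-\eta_k$ are bounded away from zero, so every pair in the support satisfies
$$\log\frac{p(\mathcal D_0,\mathcal D_1)}{p(\mathcal D_0^0,\mathcal D_1^0)}=\sum_{k=0,1}\big(e(\mathcal D_k)-e(\mathcal D_k^0)\big)\log\eta_k+O(1). \tag{5}$$

## 3. Theoretical properties: Best fit, score equivalence and graph recovery

The first three propositions concern a single group, and the fourth is the main theorem. We measure the fit of a precision matrix $\Omega$ to a positive definite matrix $S$ by Stein's loss
$$K(\Omega,S)=\operatorname{tr}(\Omega S)-\log|\Omega S|-q=\sum_{i=1}^q(\lambda_i-1-\log\lambda_i),$$
where the $\lambda_i>0$ are the eigenvalues of $\Omega S$. The loss is nonnegative and vanishes only at $\Omega=S^{-1}$. The identity behind the whole proof is the following.

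**Proposition 1** (Best fit of a DAG)**.** *For every positive definite $S$, the minimum below is attained, and*
$$\Delta_{\mathcal D}(S):=\min_{\Omega\in\mathcal M(\mathcal D)}K(\Omega,S)=\sum_{j=1}^q\log S_{jj|\mathrm{pa}_j}-\log|S|. \tag{6}$$

*Proof.* Given in Section S.1. □

The minimum shows that $\Delta_{\mathcal D}$ is nonnegative, vanishes exactly when $S^{-1}\in\mathcal M(\mathcal D)$, and depends on $\mathcal D$ only through its model. The explicit expression shows that it is continuous. The next result extends the invariance of this one score to every product of family-to-parent ratios.

**Proposition 2** (Score equivalence)**.** *For every positive function $f$ on the subsets of $\{1,\dots,q\}$, the product $\prod_jf(\mathrm{fa}_j)/f(\mathrm{pa}_j)$ is constant on each Markov equivalence class.*

*Proof.* Given in Section S.2. □

The statement is known [8, 18], and our contribution is its derivation from (6). We now connect (6) with the marginal likelihood $m(\mathcal D)=p(Y\mid X,\mathcal D)$ of a group of size $n$. Put
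$$Q(B)=U+(B-\underline B)^\top C(B-\underline B)+(Y-XB)^\top(Y-XB),$$
$$\hat B=(C+X^\top X)^{-1}(C\underline B+X^\top Y),\qquad \hat U=Q(\hat B),\qquad \hat S=\hat U/n .$$
None of these depends on the graph. Write $\Sigma^0=(\Omega^0)^{-1}$.

**Proposition 3** (Marginal likelihood and its expansion)**.** *With $g_j(V,b)=\Gamma(b)\,|V_{\mathrm{pa}_j}|^{-1/2}\,(V_{jj|\mathrm{pa}_j})^{-b}$, we have*
$$m(\mathcal D)=\kappa\prod_{j=1}^q\frac{g_j(\hat U,b_j+n/2)}{g_j(U,b_j)} . \tag{7}$$
*Along any sequence of covariate matrices, $\hat S=\Sigma^0+O_p(n^{-1/2})$ and*
$$\log m(\mathcal D)=\kappa'-\frac n2\Delta_{\mathcal D}(\hat S)-\frac{e(\mathcal D)}2\log n+O_p(1). \tag{8}$$
*Here $\kappa$ and $\kappa'$ may depend on the data, but not on $\mathcal D$.*

*Proof.* Given in Section S.3. □

Formula (7) is the conjugate calculation of [1, 15], which we redo in full. Expansion (8) is obtained from it directly, so $X$ may be rank deficient and $X^\top X/n$ need not converge. We can now state the main theorem.

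**Proposition 4** (Posterior ratio graph consistency)**.** *Take either graph prior, assume (4), and let $n_0,n_1\to\infty$ at arbitrary rates.*

*(i) If (1) holds, then*
$$\max_{(\mathcal D_0,\mathcal D_1)\notin[\mathcal D_0^0]\times[\mathcal D_1^0]}\frac{p(\mathcal D_0,\mathcal D_1\mid Y,X)}{p(\mathcal D_0^0,\mathcal D_1^0\mid Y,X)}\xrightarrow{\ p\ }0. \tag{9}$$
*This also holds unconditionally for random covariates and labels, provided $\min(n_0,n_1)\to\infty$ in probability.*

*(ii) Under (3), for all sample sizes and all $(\mathcal D_0,\mathcal D_1)\in[\mathcal D_0^0]\times[\mathcal D_1^0]$,*
$$\frac{p(\mathcal D_0,\mathcal D_1\mid Y,X)}{p(\mathcal D_0^0,\mathcal D_1^0\mid Y,X)}=\frac{p(\mathcal D_0,\mathcal D_1)}{p(\mathcal D_0^0,\mathcal D_1^0)} .$$

*(iii) Under the independent prior, (9) fails whenever (1) fails.*

*Proof.* Given in Section S.4. □

Parts (i) and (ii) are the two assertions of Proposition 4 in [15]. By part (iii), under the prior adopted there, our proof covers every true parameter for which the consistency assertion is valid.

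## 4. Examples

### 4.1. Equivalence classes on three nodes

The proof of Proposition 2 labels a set $A$ by $w(A)=\sum_{i\in A}2^i$, and extracts from (6) the rational function $\prod_j(t+w(\mathrm{fa}_j))/(t+w(\mathrm{pa}_j))$. The equivalent graphs $1\to2\to3$ and $1\leftarrow2\to3$ both give the first function below, and the collider $1\to2\leftarrow3$ gives the second:
$$\frac{(t+6)(t+12)}{t(t+4)},\qquad\frac{(t+2)(t+8)(t+14)}{t^2(t+10)} .$$
The zeros and poles encode, in binary, the families and parent sets that survive cancellation.

### 4.2. Role of the assumptions

Nonzero edge coefficients do not suffice to define the true graph. With independent standard normal errors, let
$$y_3=\epsilon_3,\qquad y_2=y_3+\epsilon_2,\qquad y_1=y_2-y_3+\epsilon_1 .$$
The generating DAG has three edges. Since $y_1$ and $y_3$ are independent, the two-edge DAG $1\to2\leftarrow3$ also contains this distribution. So (1) fails, and (9) fails by Proposition 4(iii).

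Bounded eigenvalues alone would not allow $\Omega^0$ to vary with $n$. If $y_1=\epsilon_1$ and $y_2=y_1/n+\epsilon_2$, the argument of Section S.3 gives $\hat S=I+O_p(n^{-1/2})$ and (8). Every graph then has $\Delta_{\mathcal D}(\hat S)\le K(I,\hat S)=O_p(1/n)$, and the empty graph is preferred to the true one.

Finally, part (ii) needs (3), and not just the inequality $a_j(\mathcal D)-2\nu_j>2$. For $q=2$, use $a=3$ for $1\to2$ and $a=4$ for $2\to1$. By (7), the Bayes factor of these equivalent graphs is a deterministic multiple of $|\hat U|^{1/2}$, so it is not identically one.

## 5. Conclusions and further developments

Identity (6) accounts for the whole theorem. A graph that excludes the true distribution loses an amount of order $n$ in log posterior. A graph that contains it gains at most $O_p(1)$ in fit over the true graph, and pays a diverging penalty for each additional edge. Equivalent graphs tie because their fits agree at every matrix $S$.

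Propositions 1 and 2 are exact in any dimension, whereas the consistency argument uses that there are finitely many graphs. The extension to a growing number of nodes, conjectured in [15], would require estimates uniform over graphs and is not addressed here.

## Supplementary Material

### S.1. Proof of Proposition 1

Let $l_j$ be the vector of free entries in column $j$ of $L$, and put $u_j=l_j+S_{\mathrm{pa}_j}^{-1}S_{\mathrm{pa}_j,j}$. Completing the square in each column gives
$$\operatorname{tr}(LD^{-1}L^\top S)=\sum_j\frac{S_{jj|\mathrm{pa}_j}+u_j^\top S_{\mathrm{pa}_j}u_j}{D_{jj}} . \tag{10}$$
Also $-\log|\Omega S|=\sum_j\log D_{jj}-\log|S|$. Since $s/d+\log d$ is minimized over $d>0$ at $d=s$, the loss is minimized at $u_j=0$ and $D_{jj}=S_{jj|\mathrm{pa}_j}$. Its value there is (6). □

### S.2. Proof of Proposition 2

Let $\mathcal D'$ be equivalent to $\mathcal D$, with parent sets $\mathrm{pa}'_j$ and families $\mathrm{fa}'_j$. By (F1), $\Delta_{\mathcal D}=\Delta_{\mathcal D'}$.

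Take $S=tI+vv^\top$, where $t>0$ and $v_i=2^{i/2}$. For every set $A$, including the empty set,
$$|S_A|=t^{|A|-1}\big(t+w(A)\big),\qquad w(A)=\sum_{i\in A}2^i .$$
Thus $S_{jj|\mathrm{pa}_j}=t\,(t+w(\mathrm{fa}_j))/(t+w(\mathrm{pa}_j))$. By (6), the equality $\Delta_{\mathcal D}(S)=\Delta_{\mathcal D'}(S)$ becomes
$$\prod_j\big(t+w(\mathrm{fa}_j)\big)\big(t+w(\mathrm{pa}'_j)\big)=\prod_j\big(t+w(\mathrm{fa}'_j)\big)\big(t+w(\mathrm{pa}_j)\big).$$
These polynomials agree for all $t>0$, so they have the same roots with the same multiplicities. Since $w$ is injective, the two lists of $2q$ sets $(\mathrm{fa}_j,\mathrm{pa}'_j)_j$ and $(\mathrm{fa}'_j,\mathrm{pa}_j)_j$ are rearrangements of each other. Therefore $\prod_jf(\mathrm{fa}_j)f(\mathrm{pa}'_j)=\prod_jf(\mathrm{fa}'_j)f(\mathrm{pa}_j)$. □

### S.3. Proof of Proposition 3

*The closed form.* Integrating (2) over $B$ produces the factor $(2\pi)^{pq/2}|C|^{-q/2}\prod_jD_{jj}^{p/2}$. By (10) with $S=U$, integrating over $l_j$ produces $(2\pi D_{jj})^{\nu_j/2}|U_{\mathrm{pa}_j}|^{-1/2}$. What remains at node $j$ is
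$$\int_0^\infty x^{-b_j-1}\exp\{-U_{jj|\mathrm{pa}_j}/(2x)\}\,dx=\Gamma(b_j)\,(U_{jj|\mathrm{pa}_j}/2)^{-b_j}.$$
So (2) has integral $(2\pi)^{(pq+e(\mathcal D))/2}|C|^{-q/2}\prod_j2^{b_j}g_j(U,b_j)$.

Now $Q(B)=\hat U+(B-\hat B)^\top(C+X^\top X)(B-\hat B)$. Hence the likelihood times (2) equals $(2\pi)^{-nq/2}$ times (2) with $(\underline B,C,U,a_j)$ replaced by $(\hat B,C+X^\top X,\hat U,a_j+n)$. Dividing the two integrals gives (7), with $\kappa=\pi^{-nq/2}(|C|/|C+X^\top X|)^{q/2}$.

*The matrix $\hat S$.* Let $E=Y-XB^0$, and let $H$ be the orthogonal projection onto the column space of $X$. In the positive semidefinite order,
$$E^\top E-E^\top HE=(Y-X\hat B)^\top(I-H)(Y-X\hat B)\preceq\hat U\preceq Q(B^0)=E^\top E+O(1).$$
The positive semidefinite matrix $E^\top HE$ has mean $\operatorname{rank}(X)\,\Sigma^0\preceq p\,\Sigma^0$, so it is $O_p(1)$. Thus $\hat U=E^\top E+O_p(1)$. Chebyshev's inequality, applied to the entries of $E^\top E/n$, gives $\hat S=\Sigma^0+O_p(n^{-1/2})$.

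*The expansion.* The logarithms of all principal minors of $\hat S$ and $U$ are therefore $O_p(1)$. Substitute $\hat U=n\hat S$ in (7), and use $\Gamma(x+b)\sim x^b\Gamma(x)$ as $x\to\infty$. The logarithm of the $j$th factor is
$$\log\Gamma(n/2)-\frac n2\log n-\frac n2\log\hat S_{jj|\mathrm{pa}_j}-\frac{\nu_j}2\log n+O_p(1).$$
Summing over $j$ and applying (6) gives (8). □

### S.4. Proof of Proposition 4

*Part (i).* Fix a group and omit its index. Define
$$r(\mathcal D)=\log\frac{m(\mathcal D)}{m(\mathcal D^0)}+\big(e(\mathcal D)-e(\mathcal D^0)\big)\log\eta,\qquad \ell_n=\log\frac{\sqrt n}{\eta}.$$
By (4), $\ell_n\to\infty$ and $\ell_n=o(n)$. By (8),
$$r(\mathcal D)=-\frac n2\big(\Delta_{\mathcal D}(\hat S)-\Delta_{\mathcal D^0}(\hat S)\big)-\big(e(\mathcal D)-e(\mathcal D^0)\big)\ell_n+O_p(1).$$

If $\Omega^0\notin\mathcal M(\mathcal D)$, continuity and $\Delta_{\mathcal D^0}(\Sigma^0)=0$ give $r(\mathcal D)/n\to-\Delta_{\mathcal D}(\Sigma^0)/2<0$ in probability.

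If $\Omega^0\in\mathcal M(\mathcal D)$, then $\Omega^0$ competes in the minimum (6), so
$$0\le\Delta_{\mathcal D}(\hat S)\le K(\Omega^0,\hat S)=O_p(1/n).$$
The last step holds because the eigenvalues of $\Omega^0\hat S$ are $1+O_p(n^{-1/2})$, and $\lambda-1-\log\lambda=O((\lambda-1)^2)$ near $1$. The same bound applies to $\mathcal D^0$, so
$$r(\mathcal D)=-\big(e(\mathcal D)-e(\mathcal D^0)\big)\ell_n+O_p(1). \tag{11}$$

Under (1), the two cases show that $r(\mathcal D)\to-\infty$ in probability for every $\mathcal D\notin[\mathcal D^0]$. Equivalent graphs have equally many edges, by Proposition 2 with $f(A)=2^{|A|(|A|-1)/2}$. So (11) gives $r(\mathcal D)=O_p(1)$ for $\mathcal D\in[\mathcal D^0]$.

Restore the group index. By (5), every pair in the support of the prior has log posterior odds
$$r_0(\mathcal D_0)+r_1(\mathcal D_1)+O(1) \tag{12}$$
against the true pair. Outside $[\mathcal D_0^0]\times[\mathcal D_1^0]$, one of the first two terms tends to $-\infty$, and the other is bounded above in probability. There are finitely many pairs, so (9) follows.

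For each $\varepsilon>0$, the conditional probability that the maximum in (9) exceeds $\varepsilon$ thus tends to zero along every sequence of covariates and labels with $\min(n_0,n_1)\to\infty$. Its supremum over all covariates and labels with $\min(n_0,n_1)\ge N$ must then tend to zero as $N\to\infty$. Taking expectations gives the unconditional statement.

*Part (ii).* Put $\beta_s=(a-3+s)/2$. Under (3), $b_j=\beta_{|\mathrm{fa}_j|}=\beta_{|\mathrm{pa}_j|}+\tfrac12$. Since $g_j(V,b)=\Gamma(b)|V_{\mathrm{pa}_j}|^{b-1/2}/|V_{\mathrm{fa}_j}|^{b}$, the $j$th factor in (7) is $f(\mathrm{fa}_j)/f(\mathrm{pa}_j)$, where
$$f(A)=\frac{|U_A|^{\beta_{|A|}}}{|\hat U_A|^{\beta_{|A|}+n/2}}\prod_{s=1}^{|A|}\frac{\Gamma(\beta_s+n/2)}{\Gamma(\beta_s)} .$$
This function does not depend on the graph. By Proposition 2, the marginal likelihood of each group is constant on equivalence classes, and so cancels from the posterior odds.

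*Part (iii).* Suppose that (1) fails, say in group $0$. Then some $\mathcal D\notin[\mathcal D_0^0]$ has $\Omega_0^0\in\mathcal M(\mathcal D)$ and $e(\mathcal D)\le e(\mathcal D_0^0)$. Neither (11) nor (12) used (1). They show that the log posterior odds of $(\mathcal D,\mathcal D_1^0)$ are bounded below in probability, so (9) fails. □

### S.5. Faithfulness implies (1)

This standard argument (see [16]) is included for completeness. Let $\Omega^0$ be faithful to $\mathcal D^0$, and suppose that $\Omega^0\in\mathcal M(\mathcal D)$ and $e(\mathcal D)\le e(\mathcal D^0)$. By (F1) and faithfulness, every d-separation of $\mathcal D$ holds in $\mathcal D^0$.

Two nodes $i,j$ that are nonadjacent in $\mathcal D$ are d-separated there by the parent set $Z$ of whichever comes later in a topological order. They are then d-separated by $Z$ in $\mathcal D^0$, and so are nonadjacent in $\mathcal D^0$. The edge count now forces the skeletons to coincide.

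If $h$ is a common neighbour of such a pair, then $Z$ blocks the path $i-h-j$ in both graphs. In each graph, therefore, $h$ is a collider on this path exactly when $h\notin Z$. The v-structures coincide, and $\mathcal D\in[\mathcal D^0]$ by (F2). □

## References

[1] Ben-David, E., Li, T., Massam, H., and Rajaratnam, B. (2015). High dimensional Bayesian inference for Gaussian directed acyclic graph models. *arXiv:1109.4371*.

[2] Cao, X., Khare, K., and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *The Annals of Statistics*, 47(1):319–348.

[3] Castelletti, F. and Peluso, S. (2024). Bayesian learning of network structures from interventional experimental data. *Biometrika*, 111(1):195–214.

[4] Chaudhuri, A., Ni, Y., and Bhattacharya, A. (2025). Consistent Bayesian causal discovery for structural equation models with equal error variances. *arXiv:2509.15197*.

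[5] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 87–98.

[6] Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

[7] Consonni, G., La Rocca, L., and Peluso, S. (2017). Objective Bayes covariate-adjusted sparse graphical model selection. *Scandinavian Journal of Statistics*, 44(3):741–764.

[8] Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *The Annals of Statistics*, 30(5):1412–1440. Corrected version: *arXiv:2105.03248*.

[9] Geiger, D., Heckerman, D., King, H., and Meek, C. (2001). Stratified exponential families: graphical models and model selection. *The Annals of Statistics*, 29(2):505–529.

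[10] Grzegorczyk, M. (2026). A robust BGe score for Gaussian Bayesian network structure learning via scale mixtures. *arXiv:2611.37633*.

[11] Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family. *The Annals of Statistics*, 16(1):342–355.

[12] Hemmecke, R., Lindner, S., and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53(9):1336–1349.

[13] Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

[14] Peluso, S. and Consonni, G. (2020). Compatible priors for model selection of high-dimensional Gaussian DAGs. *Electronic Journal of Statistics*, 14(2):4110–4132.

[15] Peluso, S. and Mira, A. (2026). Structure learning and causal effect estimation from unbalanced groups. *Electronic Journal of Statistics*, 20:1549–1566.

[16] Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183. *arXiv:1307.0366*.

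[17] Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics*, 6(2):461–464.

[18] Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

[19] van de Geer, S. and Bühlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *The Annals of Statistics*, 41(2):536–567.

[20] Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

[21] Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, 57(2):307–333.

[22] Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *The Annals of Statistics*, 51(3):1058–1085.
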